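# SMOOTHING RATES AND THE MEASUREMENT OF DYNAMIC RANGE COMPRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressor that lowers the peak of a recording by $G$ decibels lowers its peak-to-RMS ratio by at most $G$ decibels. We ask whether this remains true when power is measured on the residuals of a smoother, as in the MeSDR statistic of Coretto and Giordano. It does not. On blocks of $b$ samples, a pure tone makes that statistic exceed the bound by at least $2\log_{10}b-O(1)$ decibels. We find the price of preventing this. Among linear smoothers that reproduce constants and never exceed the bound by more than $20\log_{10}A$ decibels, the minimax squared error has order $b^{-2r/(2r+1)}$ with $r=1+\pi^{-1}\arccos(1/A)$, however smooth the signal is. The exponent increases from $2/3$ to $3/4$ with the tolerance, and an explicit smoother attains it. For the usual rate $b^{-4/5}$, the least possible excess is $2\log_{10}b+O(1)$ decibels. The main tool is a sharp inequality for two-sided clipping in fractional Sobolev spaces.

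**AMS2020:** 62G08 (primary); 62G20, 62M10, 46E35 (secondary)

## 1 Introduction

Most commercial recordings pass through a compressor, which attenuates large amplitudes and leaves small ones alone. Dynamic range (DR) statistics are meant to quantify the resulting loss. Traditional statistics compare the peak of the wave with its root mean square (RMS) power. Coretto and Giordano (2017) proposed to remove a smooth component first. They fit a rate-optimal kernel smoother on random blocks, and compare the peak with the median of the residual variances. Their statistic, the MeSDR, responded strongly to compression in experiments on real music.

Smoothing changes what a compressor can do to the measurement. A compressor never increases the size of a sample, nor the difference between two samples. It does, however, put corners into a smooth wave, and the smoother leaves those corners in the residuals. The residual power can therefore go up. This helps in detecting compression, but the reported loss may then bear little relation to the attenuation applied. We call the excess *overreading*.

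This paper has two aims: (i) to find how accurate a linear smoother can be if its overreading must stay below a given tolerance on every recording; (ii) to construct a smoother with that accuracy.

There are three contributions. The first is a lower bound for the risk of every linear smoother with a given tolerance. It is a saturation result, in the spirit of Korovkin (1960): additional smoothness of the signal does not help. The closest earlier work that we know concerns zero overreading. Quadratic forms that are reduced by all contractions are the Dirichlet forms of Beurling and Deny (1958). For a symmetric convolution kernel their condition reads $\mathcal K*\mathcal K\le 2\mathcal K$, and Carlen et al. (2021) showed that such kernels have no first moment. These results do not treat positive tolerances or estimation risk.

The second contribution is the best constant for two-sided clipping in the Sobolev seminorm of order $r\in[1,3/2)$. Bourdaud and Meyer (1991) and Oswald (1992) proved that truncation is bounded in this range. Musina and Nazarov (2019) and Ignatev et al. (2026) proved that taking absolute values strictly increases fractional energies of order $r\in(1,3/2)$ when the function changes sign. For a wave that crosses one threshold once, the problem reduces to the Riesz projection with a power weight, whose norm is classical (Gohberg and Krupnik, 1992). An audio compressor has two thresholds, its characteristic is neither convex nor concave, and the wave crosses both thresholds arbitrarily often. We prove that the constant is nevertheless the same.

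The third contribution is a smoother that attains the lower bound, together with the least overreading compatible with the rate $b^{-4/5}$.

Sections 2 and 3 give the background and the model. Section 4 contains the results, and Section 5 the resulting DR statistic. Section 6 discusses their scope. The proofs are collected in the Appendix.

## 2 Background concepts: compressors, peaks and overreading

A recording is a vector $y$ with entries in $[-1,1]$. Fix $\lambda\in[0,1)$. A *compressor* is an odd function $\phi$, concave on $[0,\infty)$, with slope between $\lambda$ and $1$. It acts sample by sample. The choice $\lambda=0$ puts no limit on the compression ratio. The basic examples are the limiter and the hard-knee compressor with threshold $T$,

$$c_T(x)=\max\{-T,\min(x,T)\},\qquad \phi_T(x)=\lambda x+(1-\lambda)c_T(x).$$

Every compressor is an average of the $\phi_T$ over $T\in[0,\infty]$. Indeed, it suffices to give $T$ the law $P(T>x)=(\phi'(x+)-\lambda)/(1-\lambda)$.

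The compressor lowers the peak by $G=20\log_{10}(\|y\|_\infty/\|\phi(y)\|_\infty)$ decibels (dB). Since $|\phi(x)|\le|x|$, the peak-to-RMS ratio falls by at most $G$.

Now draw $K$ blocks of length $b$, and let $\hat V_i(y)$ be the residual variance on the $i$th block. With its correction for headroom, the statistic of Coretto and Giordano is

$$\mathrm{MeSDR}(y)=20\log_{10}\|y\|_\infty-10\log_{10}\operatorname{med}_i\hat V_i(y).\tag{1}$$

If the same blocks are used before and after compression, then

$$\mathrm{MeSDR}(y)-\mathrm{MeSDR}(\phi(y))=G+10\log_{10}\frac{\operatorname{med}_i\hat V_i(\phi(y))}{\operatorname{med}_i\hat V_i(y)}.\tag{2}$$

The last term is the *overreading*. A constant gain applied after the compressor does not change the left side of (2).

The original procedure uses the Priestley–Chao smoother with the Epanechnikov kernel $\mathcal K$. Each block is rescaled to $(0,1)$, and residuals are taken on $(h,1-h)$. The bandwidth $h$ is selected in $[c_1b^{-1/5},c_2b^{-1/5}]$.

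**Proposition 1.** *Let $y_i=\sin(2\pi i/b)$ and fix $T\in(0,1)$. For all large $b$, the overreading of this procedure under $\phi_T$ is at least $2\log_{10}b-C$. The constant $C$ does not depend on the blocks or on how the bandwidths are selected.*

Here $T$ may be as close to $1$ as we like, so that $G$ is arbitrarily small.

## 3 Sound waves and linear smoothers: modelling

On a block, the wave is modelled as

$$Y_i=s(i/b)+\varepsilon_i,\qquad i=1,\dots,b,$$

and the vector $\mathbf s=(s(i/b))_i$ is estimated by $SY$. We fix an integer $k\ge2$ and assume the following.

**A1.** *The function $s$ and its first $k$ derivatives are continuous and bounded by $1$ on $[0,1]$.*

**A2.** *The process $\{\varepsilon_i\}$ is stationary and centred, with spectral density bounded away from zero and infinity.*

**A3.** *$S$ is a nonrandom real $b\times b$ matrix with $S\mathbf 1=\mathbf 1$.*

The upper bound in A2 follows from the mixing assumption of Coretto and Giordano. The lower bound is needed only for our lower bounds on the risk. A3 does not require symmetry, positivity or translation invariance. Write

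$$q(y)=\|y-Sy\|^2,\qquad \hat V=\frac{q(y)}{b-1},\qquad R_b(S)=\sup_{s\text{ as in A1}}\frac1b\,\mathrm E\|SY-\mathbf s\|^2 .$$

Centring the residuals amounts to replacing $S$ by $S+b^{-1}\mathbf 1\mathbf 1^\top(I-S)$. This preserves A3 and adds at most $O(1/b)$ to the risk, so centred variances are covered as well.

We say that $S$ has *tolerance* $A\ge1$ if

$$q(\phi(y))\le A^2q(y)\quad\text{for all }y\in[-1,1]^b\text{ and all compressors }\phi.\tag{3}$$

Since the median is monotone, (3) bounds the overreading by $20\log_{10}A$ on every recording and for every draw of blocks. Recordings made of a single block show that (3) is also necessary. Because $\sqrt q$ is a seminorm, it is enough to check (3) for the functions $\phi_T$.

## 4 Estimation

Given $A$ and $\lambda$, define $\theta\in(0,\pi/2]$ and $r\in[1,3/2)$ by

$$\sin\theta=\frac{(1-\lambda)A}{A^2-\lambda},\qquad r=\frac32-\frac\theta\pi .\tag{4}$$

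The order $r$ is strictly increasing in $A$. For $\lambda=0$ it equals $1+\pi^{-1}\arccos(1/A)$.

### 4.1 Lower bound

**Proposition 2.** *Assume A1, A2 and A3. If $S$ has tolerance $A$, then*

$$R_b(S)^{2r+1}\ge c\,\theta^2\,b^{-2r},$$

*where $c>0$ depends only on $k$ and on the bounds in A2.*

The proof slides the block along a wave that crosses the threshold once. The wave is designed so that the phase of its Fourier transform has the critical value allowed by (3) over a long range of frequencies.

### 4.2 Clipping and fractional energy

Let $\mathcal P$ be the space of continuous, compactly supported real functions on $\mathbb R$ with finitely many linear pieces. With $\hat u(\omega)=\int u(x)e^{-\mathrm i\omega x}dx$, put

$$Q_r(u)=\frac1{2\pi}\int|\omega|^{2r}|\hat u(\omega)|^2d\omega .$$

This is finite on $\mathcal P$ because $r<3/2$.

**Proposition 3.** *For all $u\in\mathcal P$ and $T>0$ we have $Q_r(\phi_T\circ u)\le A^2Q_r(u)$. In particular, for every $r\in[1,3/2)$,*

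$$Q_r(c_T\circ u)\le\frac{Q_r(u)}{\cos^2\pi r}.\tag{5}$$

*Neither constant can be decreased.*

The inequalities extend to $H^r(\mathbb R)$ by density and Fatou's lemma. To prove them, we separate the rising and falling parts of the wave and rotate their phases, as in the argument of Helson and Szegő (1960). The rotation leaves error terms that couple distant peaks with distant troughs. These are controlled by a positive definite kernel on the excursion intervals of the wave.

### 4.3 Smoothing

Let $D$ be the $(b-1)\times b$ matrix of first differences. Let $\Sigma$ be the covariance matrix of fractional Gaussian noise with Hurst index $r-1/2$,

$$\Sigma_{jl}=\tfrac12\left(|j-l+1|^{2r-1}-2|j-l|^{2r-1}+|j-l-1|^{2r-1}\right).$$

With $L=\lceil b^{2r/(2r+1)}\rceil$, define

$$\Omega=D^\top\Sigma^{-1}D,\qquad H=(I+L^{2r}\Omega)^{-1},\qquad S^\star=I-(I-H)^{1/2}.\tag{6}$$

The matrix $H$ is a fractional smoothing spline (Kimeldorf and Wahba, 1970; Duchon, 1977). The square root makes the residual sum of squares of $S^\star$ equal to the minimized spline criterion:

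$$q(y)=y^\top(I-H)y=\min_{v\in\mathbb R^b}\left\{\|y-v\|^2+L^{2r}v^\top\Omega v\right\}.\tag{7}$$

**Proposition 4.** *Assume A1 and A2. The smoother $S^\star$ satisfies A3 and has tolerance $A$, for every $b\ge2$. If $V$ denotes the sample variance of $\varepsilon_1,\dots,\varepsilon_b$, then*

$$R_b(S^\star)\le Cb^{-2r/(2r+1)},\qquad \mathrm E|\hat V-V|\le Cb^{-2r/(2r+1)},$$

*with $C$ independent of $b$ and $s$.*

Propositions 2 and 4 together give the main result.

**Corollary 1.** *Assume A1, A2 and A3. For fixed $A\ge1$, $\lambda\in[0,1)$ and $k\ge2$,*

$$\inf\{R_b(S):S\text{ has tolerance }A\}\asymp b^{-2r/(2r+1)}.$$

No fixed tolerance allows the rate $b^{-3/4}$. For the rate $b^{-4/5}$ of kernel smoothing the tolerance must grow, and its order can be identified.

**Proposition 5.** *Assume A1, A2 and A3, and fix $\lambda$.*

*(i) If $R_b(S)=O(b^{-4/5})$ and $S$ has tolerance $A_b$, then $A_b\ge cb^{1/10}$ for some $c>0$.*

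*(ii) There are smoothers with $R_b(S)=O(b^{-4/5})$ and tolerance $O(b^{1/10})$.*

Since $20\log_{10}b^{1/10}=2\log_{10}b$, the overreading in Proposition 1 cannot be removed by changing to another linear smoother with the same rate.

## 5 Dynamic range statistic

Computing the statistic does not require the square root in (6). By the Woodbury identity, $I-H=D^\top(DD^\top+L^{-2r}\Sigma)^{-1}D$, and the matrix in parentheses is Toeplitz.

> **Algorithm 1: MeSDR with tolerance $A$**
> **input:** the recording, $b$, $K$, $A$, $\lambda$.
> Compute $r$ from (4) and factorize $M=DD^\top+L^{-2r}\Sigma$.
> Draw $K$ blocks of length $b$.
> For each block $y$, compute $\hat V=(Dy)^\top M^{-1}Dy/(b-1)$.
> **output:** the statistic (1).

The loss reported by this statistic never exceeds $G+20\log_{10}A$. This guarantee is deterministic and does not use A1 or A2. Under those assumptions, Proposition 4 also gives $\sqrt b\,(\hat V-V)\to0$ in mean. This is the property of the smoother on which the subsampling argument of Coretto and Giordano rests. Even zero overreading therefore leaves the first-order behaviour of the block variances unchanged. The cost appears in the estimate of $s$.

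Table 1 gives some exact values.

| $A^2$ | Maximum overreading | Order $r$ | Minimax risk |
|---|---|---|---|
| $1$ | 0 dB | $1$ | $b^{-2/3}$ |
| $4/3$ | 1.25 dB | $7/6$ | $b^{-7/10}$ |
| $2$ | 3.01 dB | $5/4$ | $b^{-5/7}$ |
| $4$ | 6.02 dB | $4/3$ | $b^{-8/11}$ |

Table 1: Tolerance and best attainable rate for $\lambda=0$.

## 6 Concluding Remarks

We have determined the rate of the best linear smoother for each fixed tolerance, and the order of the best tolerance for the rate $b^{-4/5}$. The guarantees concern memoryless compressors, so attack and release times are not covered. The lower bounds are worst-case statements, and we have not measured the overreading on real recordings. Linearity is also essential. A running median of odd length commutes with every compressor, so its residual sum of squares satisfies (3) with $A=1$ whatever its bandwidth.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\kappa=\cos\theta$.

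**Proof of Proposition 1.** Each block has the form $f(i/b)$, where $f$ is a sine wave of period one. For bounded Lipschitz signals, replacing the kernel sum by an integral costs $O(1/(bh))=O(h^4)$. The residuals of $f$ are therefore $O(h^2)$, and their variance is $O(h^4)$.

The function $\phi_T\circ f$ has four corners $t_l$ per period. At each of them the slope jumps by $\pm J$, where $J=2\pi(1-\lambda)\sqrt{1-T^2}$. On $[0,1]$ it equals $\sum_l\pm\frac J2|t-t_l|$ plus a function with Lipschitz derivative. Its residual at $t$ is thus

$$\sum_l\mp\frac J2\,h\,\psi\left(\frac{t-t_l}h\right)+O(h^2),\qquad \psi(x)=\int|x-z|\,\mathcal K(z)\,dz-|x|.$$

The function $\psi$ is continuous, vanishes outside $[-1,1]$, and has $\psi(0)>0$. For large $b$, the corners are more than $2h$ apart and at least one lies in $(2h,1-2h)$. The residuals then have mean square at least $ch^3$ and mean $O(h^2)$, so their variance is at least $ch^3$.

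These bounds are uniform over blocks and admissible bandwidths. Hence the ratio of the medians in (2) is at least $cb^{1/5}$. ∎

The next lemma is used in two proofs. It is a form of the norm formula of Feldman, Krupnik and Markus (1991) for complementary projections.

**Lemma 1.** *Let $B$ be a real positive semidefinite bilinear form, and write $B(x)=B(x,x)$. Then $B(x+\lambda tz)\le A^2B(x+tz)$ for all $t>0$ if and only if $B(x,z)\ge-\kappa\sqrt{B(x)B(z)}$.*

*Proof.* The difference of the two sides is

$$(A^2-1)B(x)+2t(A^2-\lambda)B(x,z)+t^2(A^2-\lambda^2)B(z).$$

If $\alpha,\gamma\ge0$, then $\alpha+2\beta t+\gamma t^2$ is nonnegative on $t>0$ exactly when $\beta\ge-\sqrt{\alpha\gamma}$. By (4), $\kappa=\sqrt{(A^2-1)(A^2-\lambda^2)}/(A^2-\lambda)$. ∎

**Proof of Proposition 2.** Write $R=R_b(S)$ and $\nu=\theta/\pi\in(0,1/2]$, so that $2r=3-2\nu$. All constants in this proof are uniform in $\nu$.

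*Step 1: consequences of a small risk.* Let $e_\omega=(e^{\mathrm ij\omega})_{j=1}^b$ and $\mu(\omega)=b^{-1}\|(I-S)e_\omega\|^2$. For $\omega\ge0$, the functions $(1+b\omega)^{-k}\cos(b\omega t)$ and $(1+b\omega)^{-k}\sin(b\omega t)$ satisfy A1. Their squared biases give

$$\mu(\omega)\le2R(1+b\omega)^{2k}.\tag{8}$$

Put $\delta=4\pi\operatorname{tr}(S^\top S)/b$. By A3 and A2, $4\pi/b\le\delta\le CR$. If $\delta>1$, then $R\ge c$ and there is nothing to prove, so assume $\delta\le1$. We have

$$1\le2\mu(\omega)+2b^{-1}\|Se_\omega\|^2,\qquad \int_0^\pi b^{-1}\|Se_\omega\|^2d\omega=\delta/4 .$$

It follows that

$$\int_\delta^{2\delta}\mu(\omega)\,d\omega\ge\delta/4.\tag{9}$$

*Step 2: consequence of the tolerance.* For a real summable sequence $x$ on $\mathbb Z$, let $\hat x(\omega)=\sum_jx_je^{-\mathrm ij\omega}$. By Parseval's identity,

$$B(x):=\sum_{j\in\mathbb Z}q(x_{j+1},\dots,x_{j+b})=\frac b\pi\int_0^\pi\mu\,|\hat x|^2d\omega .$$

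Let $v\ge0$ be summable and supported on $j\ge1$, and set $\check v_j=v_{-j}$. For $t>0$ and small $\epsilon>0$, the compressor $\phi_{1/2}$ maps $\frac12+\epsilon(tv-\check v)$ to $\frac12+\epsilon(\lambda tv-\check v)$. Apply (3) on every block and use A3. This gives

$$B(\lambda tv-\check v)\le A^2B(tv-\check v).$$

Since $B(\check v)=B(v)$, Lemma 1 yields $B(v,\check v)\le\kappa B(v)$. Equivalently,

$$\int_0^\pi\mu\,\Psi(\hat v)\,d\omega\le0,\qquad\text{where }\Psi(z)=\operatorname{Re}z^2-\kappa|z|^2.\tag{10}$$

*Step 3: the test wave.* For $\operatorname{Re}p>0$ define

$$F(p)=e^{-p}(1-e^{-p})^{\nu-2}\left(\frac{\delta}{1-e^{-p-\delta}}\right)^{\nu}=\sum_{j\ge1}a_je^{-jp}.$$

The coefficients $a_j$ are nonnegative by the binomial series. With principal branches, $F$ is also analytic on the strip $0<\operatorname{Im}p<2\pi$. Let $N=2k$ and

$$v_j=a_j\left[1-(1-e^{-j/b})^N\right].$$

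Then $v\ge0$ and $|\hat v|\le NF(1/b)\le Cb^{2-\nu}$. Moreover, for $0<\omega\le\pi$,

$$F(\mathrm i\omega)-\hat v(\omega)=\sum_{l=0}^N(-1)^l\binom Nl F(\mathrm i\omega+l/b).$$

Suppose that $p$ is within $\omega/2$ of $x+\mathrm i\omega$, where $0\le x\le N$. Then $|1-e^{-p}|\ge c\omega$ and $|1-e^{-p-\delta}|\ge c\delta$, so $|F(p)|\le C\omega^{\nu-2}$. Cauchy's estimate for $F^{(N)}$ now bounds the finite difference above by $C\omega^{\nu-2}(b\omega)^{-N}$. For $1/b\le\omega\le\pi$ this gives

$$|\Psi(\hat v(\omega))-\Psi(F(\mathrm i\omega))|\le C\omega^{2\nu-4}(b\omega)^{-2k}.$$

Insert this in (10). Use (8), and on $[0,1/b]$ use the bound $|\hat v|\le Cb^{2-\nu}$. We obtain

$$\int_{1/b}^\pi\mu(\omega)\,\Psi(F(\mathrm i\omega))\,d\omega\le CR\,b^{2r}.\tag{11}$$

*Step 4: the phase.* The argument of $1-e^{-\mathrm i\omega}$ is $(\pi-\omega)/2$. The number $1-e^{-\delta-\mathrm i\omega}$ is a convex combination of $1$ and $1-e^{-\mathrm i\omega}$, so its argument $\vartheta$ lies in $[0,(\pi-\omega)/2]$. Hence $2\arg F(\mathrm i\omega)=-2\pi+\nu(\pi-\omega-2\vartheta)$, and

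$$\Psi(F(\mathrm i\omega))=|F(\mathrm i\omega)|^2\left[\cos\big(\nu(\pi-\omega-2\vartheta)\big)-\cos\nu\pi\right]\ge0 .$$

For $\omega\in[\delta,2\delta]$ we have

$$|F(\mathrm i\omega)|\ge c\delta^{\nu-2},\qquad \sin\vartheta=\frac{e^{-\delta}\sin\omega}{|1-e^{-\delta-\mathrm i\omega}|}\ge c.$$

On this interval the bracket is therefore at least $c\nu^2$. By (9), the left side of (11) is at least $c\nu^2\delta^{-2r}$. Since $\delta\le CR$, the proposition follows. ∎

Before proving Proposition 3 we need some notation and a lemma on level crossings. Let

$$w(z)=\pi^{-1}\Gamma(2r-1)z^{1-2r},\qquad z>0.$$

For nonnegative, compactly supported step functions $f,g$ with $fg=0$ almost everywhere, put

$$W(f,g)=\iint_{x<y}f(x)g(y)\,w(y-x)\,dx\,dy .$$

This is finite because $2r-1<2$. Fix $u\in\mathcal P$ and $T>0$, and let $Z_{-1}=(-\infty,-T)$, $Z_0=(-T,T)$ and $Z_1=(T,\infty)$. The rising and falling parts of $u$ in these zones are

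$$f_j=(u')_+\mathbf 1\{u\in Z_j\},\qquad g_j=(u')_-\mathbf 1\{u\in Z_j\}.$$

These six step functions are nonnegative and have disjoint supports, up to null sets. Define

$$E_{jl}=W(f_j,g_l)+W(g_l,f_j),\qquad U_{jl}=W(f_j,f_l)+W(g_l,g_j)\quad(j>l).$$

**Lemma 2.** *(i) $2U_{jl}\le E_{jl}+E_{lj}$ for $j>l$. (ii) $2U_{1,-1}\le E_{1,1}+E_{-1,-1}$.*

*Proof.* Apart from finitely many levels $t$, the set $\{u=t\}$ is finite and consists of alternating upcrossings and downcrossings. By a change of variables, integrating against $f_j$ means summing over the upcrossings of $t$ and then integrating over $t\in Z_j$. The same holds for $g_j$ with downcrossings.

(i) Let $t\in Z_j$ and $t'\in Z_l$, so that $t>t'$. Let $x<y$ be upcrossings of $t$ and $t'$ respectively. The next crossing of $t$ after $x$ is a downcrossing in $(x,y)$. The last crossing of $t'$ before $y$ is also a downcrossing in $(x,y)$. Both assignments are injective, and $w$ is decreasing. Therefore

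$$W(f_j,f_l)\le W(g_j,f_l),\qquad W(f_j,f_l)\le W(f_j,g_l).$$

Reversing time gives

$$W(g_l,g_j)\le W(g_l,f_j),\qquad W(g_l,g_j)\le W(f_l,g_j).$$

The sum of these four inequalities is (i).

(ii) Define two measures $m_+$ and $m_-$ on bounded intervals. The measure $m_\pm$ counts the components of $\{\pm u>t\}$ and integrates the count over $t>T$. For intervals $I,J$, let $\Lambda(I,J)=w(\operatorname{diam}(I\cup J))$.

The quantity $E_{1,1}$ is the integral against $m_+\otimes m_+$ of $w$ evaluated at the distance between the left end of $I$ and the right end of $J$. That distance is at most $\operatorname{diam}(I\cup J)$. The same argument applies to $m_-$, and so

$$E_{1,1}\ge\iint\Lambda\,dm_+dm_+,\qquad E_{-1,-1}\ge\iint\Lambda\,dm_-dm_- .$$

Next, let $I$ be an excursion above a level $t>T$, and let $J$ be an excursion below a level $t'<-T$. They are disjoint. If $I$ precedes $J$, the two outer endpoints are upcrossings, and the pair contributes $\Lambda(I,J)$ to $W(f_1,f_{-1})$. If $J$ precedes $I$, the two outer endpoints are downcrossings, and the pair contributes $\Lambda(I,J)$ to $W(g_{-1},g_1)$. Every term of $U_{1,-1}$ arises once in this way, so

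$$U_{1,-1}=\iint\Lambda\,dm_+dm_- .$$

Finally, two integrations give

$$\Lambda(I,J)=\iint_{x<y}\mathbf 1\{I\subset(x,y)\}\,\mathbf 1\{J\subset(x,y)\}\,w''(y-x)\,dx\,dy,$$

and $w''>0$. Put $N_\pm(x,y)=m_\pm\{I:I\subset(x,y)\}$. Integrating $2N_+N_-\le N_+^2+N_-^2$ against $w''(y-x)\,dx\,dy$ proves (ii). ∎

**Proof of Proposition 3.** On complex, compactly supported step functions, consider the positive semidefinite Hermitian form

$$\langle f,g\rangle=\frac1\pi\int_0^\infty\omega^{2r-2}\hat f\,\overline{\hat g}\,d\omega,$$

with seminorm $\|\cdot\|_*$. For $u\in\mathcal P$ we have $Q_r(u)=\|u'\|_*^2$. If $f,g\ge0$ have disjoint supports, then

$$\langle f,g\rangle=-e^{-\mathrm i\theta}W(f,g)-e^{\mathrm i\theta}W(g,f).\tag{12}$$

To see this, insert a factor $e^{-\epsilon\omega}$ and use

$$\int_0^\infty\omega^{2r-2}e^{-(\epsilon-\mathrm iz)\omega}d\omega=\Gamma(2r-1)(\epsilon-\mathrm iz)^{1-2r}.$$

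Then let $\epsilon\downarrow0$ by dominated convergence, noting that $\pi(2r-1)/2=\pi-\theta$.

Write $\sigma=\sin\theta$, and choose the coefficients

$$z_{-1}=e^{\mathrm i\theta},\qquad z_0=\kappa,\qquad z_1=e^{-\mathrm i\theta}.$$

From $\cos2\theta=1-2\sigma^2$ and $\cos3\theta=\kappa-4\kappa\sigma^2$ we get

$$\operatorname{Re}(z_j\bar z_le^{-\mathrm i\theta})=\kappa-2\kappa\sigma^2(j-l)_+\qquad(j\ne l).$$

Let $f=\sum_jf_j$ and $g=\sum_jg_j$. Expanding the squares with (12) gives

$$\Big\|\sum_jz_jf_j\Big\|_*^2=\|f\|_*^2-\sigma^2\|f_0\|_*^2+4\kappa\sigma^2\sum_{j>l}(j-l)W(f_j,f_l),$$

$$\Big\|\sum_jz_{-j}g_j\Big\|_*^2=\|g\|_*^2-\sigma^2\|g_0\|_*^2+4\kappa\sigma^2\sum_{j>l}(j-l)W(g_l,g_j).$$

Since $u'=f-g$ and $(c_T\circ u)'=f_0-g_0$, formula (12) also gives

$$Q_r(u)=\|f\|_*^2+\|g\|_*^2+2\kappa\sum_{j,l}E_{jl},\qquad Q_r(c_T\circ u)=\|f_0\|_*^2+\|g_0\|_*^2+2\kappa E_{0,0}.$$

Combining these four identities and dropping the two squares, we find

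$$Q_r(u)-\sigma^2Q_r(c_T\circ u)\ge2\kappa\Big[\sum_{j,l}E_{jl}-\sigma^2\Big(E_{0,0}+2\sum_{j>l}U_{jl}+2U_{1,-1}\Big)\Big].$$

By Lemma 2, the term in round brackets is at most $\sum_{j,l}E_{jl}$. The right side is therefore nonnegative. As $\sigma=|\cos\pi r|$, this proves (5).

For general $\lambda$, put $x=c_T\circ u$ and $z=u-x$. For every $t>0$ we have $x+tz\in\mathcal P$ and $c_T\circ(x+tz)=x$. Apply (5) to these functions. Lemma 1, with $(A,\lambda)$ replaced by $(1/\sigma,0)$, gives $Q_r(x,z)\ge-\kappa\sqrt{Q_r(x)Q_r(z)}$. A second application of Lemma 1 gives $Q_r(x+\lambda z)\le A^2Q_r(x+z)$, which is the stated inequality. Sharpness is proved after Proposition 4. ∎

**Proof of Proposition 4.** We first check that, for a constant $c_r>0$,

$$v^\top\Omega v=c_r\inf\{Q_r(u):u\in\mathcal P,\ u(j)=v_j\text{ for }1\le j\le b\}.\tag{13}$$

Consider the real Hilbert space of Hermitian functions $\hat u$ with squared norm $Q_r$. The increments

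$$u(j+1)-u(j)=\frac1{2\pi}\int\hat u(\omega)\,e^{\mathrm ij\omega}(e^{\mathrm i\omega}-1)\,d\omega$$

are bounded functionals on it. Their Gram matrix is $c_r\Sigma$, by the spectral representation of fractional Gaussian noise. The least squared norm compatible with the increments $Dv$ is thus $c_r^{-1}v^\top\Omega v$.

The space $\mathcal P$ is dense. Indeed, an element orthogonal to all translates of a tent function must vanish, because the Fourier transform of the tent is nonzero almost everywhere. Approximate the minimizer by an element of $\mathcal P$. Correct its value at $1$ by adding a trapezoid dilated by a factor $n$, whose energy is $O(n^{1-2r})\to0$. Correct the remaining small discrepancies with tent functions. This proves (13).

*Tolerance.* Since $\Omega\mathbf 1=0$, A3 holds. By (13) and Proposition 3,

$$\phi_T(v)^\top\Omega\,\phi_T(v)\le A^2v^\top\Omega v.$$

Let $v$ attain the minimum in (7) for $y$, and use $\phi_T(v)$ as a competitor for $\phi_T(y)$. This is the nonlinear interpolation argument of Tartar (1972). As $\phi_T$ is $1$-Lipschitz,

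$$q(\phi_T(y))\le\|y-v\|^2+A^2L^{2r}v^\top\Omega v\le A^2q(y).$$

*Bias.* Let $u$ interpolate $\mathbf s$ linearly on $[1,b]$ and decay linearly to zero at $1-b$ and $2b$. By A1, $\int|u'|\le C$ and $u'$ has total variation at most $C/b$. Hence $|\widehat{u'}(\omega)|\le C\min\{1,(b|\omega|)^{-1}\}$, and $Q_r(u)\le Cb^{1-2r}$. By (7) and (13),

$$q(\mathbf s)\le Cb(L/b)^{2r}.$$

*Variance.* The Cauchy–Schwarz inequality gives $(v_j-v_l)^2\le|j-l|^{2r-1}v^\top\Omega v$. Averaging over $L$ consecutive indices $l$ that include $j$, we obtain

$$v_j^2\le\frac2L\|v\|^2+2L^{2r-1}v^\top\Omega v=\frac2L\,v^\top H^{-1}v .$$

Since $H_{jj}=\max_vv_j^2/(v^\top H^{-1}v)$, it follows that $\operatorname{tr}H\le2b/L$. Also $0\le S^\star\le H\le I$, so A2 gives $\mathrm E\|S^\star\varepsilon\|^2\le C\operatorname{tr}H$. Therefore

$$R_b(S^\star)\le C\{(L/b)^{2r}+1/L\}\le Cb^{-2r/(2r+1)}.$$

*Residual variance.* By (7),

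$$q(Y)-\|\varepsilon\|^2=q(\mathbf s)+2\mathbf s^\top(I-H)\varepsilon-\varepsilon^\top H\varepsilon .$$

The mean absolute value of the right side is at most $q(\mathbf s)+C\sqrt{q(\mathbf s)}+C\operatorname{tr}H\le Cb^{1/(2r+1)}$. Moreover, $\|\varepsilon\|^2-(b-1)V=b\bar\varepsilon^{\,2}$ has bounded mean. Dividing by $b-1$ completes the proof. ∎

**Sharpness in Proposition 3.** Suppose that the inequality of order $r$ held with a constant $A'<A$. Then $A'\ge1$, because $\phi_T$ fixes small functions. The preceding proof would give a smoother with tolerance $A'$ and risk $O(b^{-2r/(2r+1)})$. But (4) assigns to $A'$ an order $r'<r$, so this contradicts Proposition 2. The case $\lambda=0$ covers (5). ∎

**Proof of Proposition 5.** (i) Let $\theta$ and $r$ correspond to $A_b$, and write $R=R_b(S)$. Since $2r\le3$, Proposition 2 gives

$$c\theta^2\le R(bR)^{2r}\le Cb^{-1/5}.$$

By (4), $\theta\ge\sin\theta\ge(1-\lambda)/A_b$, and (i) follows.

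(ii) Let $D_2$ be the matrix of second differences. Use the construction (6) and (7), with $2r$ replaced by $4$ and with

$$L=\lceil b^{4/5}\rceil,\qquad v^\top\Omega v=\|D_2v\|^2+b^{-2}\|Dv\|^2 .$$

By A1, $q(\mathbf s)\le CL^4b^{-3}$. The matrix $D_2^\top D_2$ differs from $(D^\top D)^2$ by a matrix of rank at most two. The eigenvalues of $D^\top D$ are $4\sin^2(\pi j/2b)\ge4(j/b)^2$ for $0\le j<b$. By interlacing,

$$\operatorname{tr}H\le2+\sum_{j\ge0}\{1+16(Lj/b)^4\}^{-1}\le Cb/L .$$

The risk is thus $O(b^{-4/5})$, as in Proposition 4.

For the tolerance we use a discrete version of an argument of Savaré (1996). Let $z=(\pm v-T)_+$. By convexity, $(D_2z)_j\ge-|(D_2v)_j|$. The sum of the entries of $D_2z$ telescopes, and is at most $2\|Dv\|_\infty$. Hence

$$\|D_2z\|_1\le2\|D_2v\|_1+2\|Dv\|_\infty.$$

We also have $\|Dv\|_\infty\le\|Dv\|_1/(b-1)+\|D_2v\|_1$. Since $\phi_T(v)=v-(1-\lambda)[(v-T)_+-(-v-T)_+]$, the Cauchy–Schwarz inequality gives

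$$\|D\phi_T(v)\|_\infty+\|D_2\phi_T(v)\|_1\le C\sqrt{b\,v^\top\Omega v}.\tag{14}$$

Each hinge vector $i\mapsto(i-j)_+$ satisfies $q\le CL^3$. To see this, use as a competitor in (7) its centred moving average over $2L+1$ points. The three terms of the criterion are then at most $2L^3$, $L^3$ and $L^4/b$.

Any vector is a constant plus a linear combination of hinges, whose coefficients are its initial first difference and its second differences. Since $\sqrt q$ is a seminorm that vanishes on constants, (14) yields

$$q(\phi_T(v))\le CL^3b\,v^\top\Omega v=C\,(b/L)\,L^4v^\top\Omega v .$$

Finally, let $v$ attain the minimum in (7) for $y$. As $q(x)\le\|x\|^2$ for every $x$,

$$\sqrt{q(\phi_T(y))}\le\|y-v\|+\sqrt{q(\phi_T(v))}\le C\sqrt{b/L}\,\sqrt{q(y)} .$$

The tolerance is therefore $O(b^{1/10})$. ∎
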